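# Wigner–Dyson Statistics in the Outer Spectrum of Invariant Ensembles with an Exactly Gaussian Block

Claude

*Autonomous unpublished manuscript*

## Abstract

We study orthogonally or unitarily invariant ensembles of $N\times N$ matrices in which one $r\times r$ diagonal block has exactly the Gaussian distribution, with $r/N\to\alpha>0$. Nothing else is assumed. In units where the semicircle occupies $[-2,2]$, we prove that all level correlations of fixed order outside $[-E_c,E_c]$, with $E_c=2\sqrt{1-\alpha}$, are asymptotically those of the Gaussian ensemble. Inside this interval the agreement holds for test functions below an explicit bandwidth, which excludes Poisson and Berry–Robnik statistics. In the unitary class both thresholds are sharp at fixed energy: at any given $|E|<E_c$, the mean of any nonconstant bounded local statistic can be changed without changing the law of the block. The result for the outer spectrum has a counterpart for blocks drawn from the non-extensive ensembles.

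## I. INTRODUCTION

The Gaussian orthogonal and unitary ensembles (GOE, GUE) rest on two postulates: invariance under change of basis, and independence of the matrix elements. By the theorem of Porter and Rosenzweig, these leave no other choice [1]. A model of mixed regular-chaotic dynamics must therefore give up one of them. Abul-Magd [2] keeps invariance and introduces dependence through Tsallis' entropy, as do the authors of [3]. The resulting matrices are Gaussian up to a random scale [4]. Other invariant ensembles interpolate between Wigner–Dyson and Poisson statistics [5]. This raises the question of how much independence an invariant ensemble must lose before its level statistics can change.

The universality theorems known to us do not answer it. They assume a potential of trace form [6], decay of the correlations between all matrix elements [7], or the microscopic loop equations [8]. Partial information usually says little about spacings. Small blocks of an invariant matrix are approximately Gaussian for a wide range of spectra [9]. Limited independence yields the semicircle law [10], but the sine process can be imitated at finite bandwidth by a lattice process [11]. The GUE can also be imitated computationally by matrices without level repulsion [12].

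We answer the question when the independent elements fill one block of macroscopic size. The answer depends on the energy. The Wigner–Dyson law is forced outside the interval occupied by the spectrum of the complementary block of a Gaussian matrix. In the unitary class it is forced at no energy in the interior of that interval.

Several tools are borrowed. Ratios of characteristic polynomials are a standard route to level correlations [13]. We use classical identities for Jack polynomials [14,15], in a manner related to their contour representations [16], and the theory of weighted polynomials [17]. The counterexample uses an interpolation formula of Ermakov and Zolotukhin [18].

## II. ENSEMBLES WITH A GAUSSIAN BLOCK

Let $\beta=1$ for real symmetric and $\beta=2$ for complex Hermitian matrices, and put $k=2/\beta$. A random matrix $H$ is *invariant* if its law is unchanged by orthogonal, respectively unitary, conjugation. It need not have a density. Its eigenvalues are $\lambda_i$, their empirical distribution is $\mu_H$, and $P(z)=\det(z-H)$.

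The Gaussian matrix $G$ has density proportional to $\exp(-\beta N\,\mathrm{Tr}\,G^2/4)$. We say that an invariant $H$ *has a Gaussian $r$-block* if its upper left $r\times r$ block has the same law as that of $G$. The block is itself invariant. Hence, up to shift and scale, the condition says that its elements are independent and have densities [1].

Non-Gaussian examples exist for every $r<N$. It suffices to add to the Gaussian density a small multiple of $\det(\partial/\partial H)h$, with $h$ smooth, invariant and compactly supported. The Fourier transform of this term vanishes on singular matrices.

### A. Results

Let $N\to\infty$ with $r/N\to\alpha$, and define

$$
E_c=2\sqrt{1-\alpha},\qquad \rho(x)=\frac{\sqrt{(4-x^2)_+}}{2\pi},\qquad \rho_*(x)=\frac{\sqrt{(E_c^2-x^2)_+}}{2\pi},\qquad t_c(E)=\frac12\Big(1-\frac{\rho_*(E)}{\rho(E)}\Big). \tag{1}
$$

For $|E|<2$, let $\mathcal X_E$ be the process of unfolded levels $u_i=N\rho(E)(\lambda_i-E)$, and write $\mathcal X_E(f)=\sum_if(u_i)$. Let $\mathcal B_t$ be the class of entire functions satisfying

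$$|f(x+iy)|\le Ce^{2\pi t|y|}/(1+x^2)$$

for some $C$. The bandwidth $t$ is thus measured in units of the Heisenberg time.

**Theorem 1.** *Let $\beta\in\{1,2\}$ and $0<\alpha\le1$, and let $H$ have a Gaussian $r$-block. Fix $p\geq1$.*

*(a) Fix $\varepsilon,A,B>0$. Let $F_1,\dots,F_p$, which may depend on $N$, be supported in $\{E_c+\varepsilon\le|x|\le A\}$ and have Lipschitz constants at most $N^A$. Then*

$$
\Big\langle\prod_a\mathrm{Tr}\,F_a(H)\Big\rangle-\Big\langle\prod_a\mathrm{Tr}\,F_a(G)\Big\rangle=O(N^{-B}). \tag{2}
$$

*In particular, for $E_c<|E|<2$ the process $\mathcal X_E$ converges in law to the sine process of index $\beta$.*

*(b) Let $|E|<2$ and $f_a\in\mathcal B_{t_a}$, with $\sum_at_a<t_c(E)$. Then the means of $\prod_a\mathcal X_E(f_a)$ for $H$ and for $G$ differ by $o(1)$.*

**Theorem 2.** *Let $\beta=2$ and $0\le\alpha<1$, and fix $|E|<E_c$. Let $\Phi$ be a bounded real measurable function of the points of $\mathcal X_E$ in a bounded interval, not almost surely constant for the sine process. Then there are ensembles with a Gaussian $r$-block, and with density between $1/2$ and $3/2$ relative to the GUE, such that*

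$$
\liminf_{N\to\infty}\big(\langle\Phi\rangle-\langle\Phi\rangle_{\rm GUE}\big)>0. \tag{3}
$$

*For every $t>t_c(E)$, the same conclusion holds for $\Phi=\mathcal X_E(f)$ with a suitable real $f\in\mathcal B_t$.*

We use the following known facts about $G$.

* **(G1)** For $|E|<2$, the process $\mathcal X_E$ and its local moments converge to those of the sine process, which is determined by its moments. For $\beta=2$ the levels are determinantal. Their kernel $K$ projects on the first $N$ Hermite functions, obeys $K(x,x)\le CN$, and after unfolding converges locally uniformly to the sine kernel [1,19].
* **(G2)** Each moment of the number of levels in an interval of length $1/N$ is bounded, uniformly in $N$ and in the interval. For $\beta=2$ this follows from (G1). For $\beta=1$ it follows from the representation of GUE levels as alternate levels of two superposed GOE spectra [20].
* **(G3)** The Wasserstein distance $W_1(\mu_G,\rho)$ exceeds $N^{-1/4}$ with probability at most $e^{-cN^{3/2}}$ [21]. For each $q$, $\langle\|G\|^{qN}\rangle\le e^{C_qN}$, by Gaussian concentration.
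* **(G4)** For $\beta=2$, the distribution functions of $\langle\mu_G\rangle$ and $\rho$ differ by $O(1/N)$ uniformly [22].

### B. Comparison of two ensembles

Theorem 1 follows from an inequality that does not require a Gaussian reference. Write $U_m(z)=\int\log|z-x|\,dm(x)$.

Let $0<\alpha<1$. Let $\rho$ and $\rho_*$ now be any bounded, compactly supported densities of masses $1$ and $1-\alpha$, and put $U=U_\rho$. Suppose that for some constant $c$ the function

$$\phi=U-U_*,\qquad U_*=U_{\rho_*}+c,$$

is nonnegative on $\mathbb C$ and vanishes on $S=\operatorname{supp}\rho_*$. Let $H'$ be an invariant ensemble such that, for some $\delta>0$, every $q$ and all large $N$,

$$
\mathrm{Prob}\big(W_1(\mu_{H'},\rho)>N^{-\delta}\big)\le e^{-N^{1+\delta}},\qquad \langle\|H'\|^{qN}\rangle\le e^{C_qN}. \tag{4}
$$

Put $\mathcal D_A=\{z:|z|\le A,\ |\mathrm{Im}\,z|\ge N^{-A}\}$.

**Theorem 3.** *Under these assumptions, let $H$ be invariant, with an $r\times r$ block distributed as that of $H'$, where $r/N\to\alpha$. For fixed $p$ and $A$, uniformly in $z_1,\dots,z_p\in\mathcal D_A$,*

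$$
\Big|\Big\langle\prod_a\mathrm{Tr}\frac1{z_a-H}\Big\rangle-\Big\langle\prod_a\mathrm{Tr}\frac1{z_a-H'}\Big\rangle\Big|\le\exp\Big(-N\min_a\phi(z_a)+o(N)\Big). \tag{5}
$$

The choice $H'=G$ satisfies (4) by (G3). For the densities (1), the difference $\rho-\rho_*$ is the integral over $1-\alpha<t<1$ of the arcsine densities on $[-2\sqrt t,2\sqrt t]$. We may therefore take

$$
\phi(z)=\int_{1-\alpha}^1\log\Big|\frac{z+\sqrt{z^2-4t}}{2\sqrt t}\Big|\,dt. \tag{6}
$$

The integrand is the Green function of that segment. Thus $\phi$ vanishes on $[-E_c,E_c]$ and is positive everywhere else.

### C. Integral representations

Call a function of $H$ an *$s$-block average* if it is an average of functions that each depend only on the compression of $H$ to a fixed subspace of dimension at most $s$. The product of an $s$-block average and an $s'$-block average is an $(s+s')$-block average. By invariance, an $s$-block average has the same mean for $H$ and $H'$ when $s\le r$.

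All integrands below are polynomially bounded in $\|H\|$. They are integrable, because each element of $H$ is distributed as the corresponding element of $H'$.

For a uniformly distributed unit vector $e$,

$$
\prod_i(z-\lambda_i)^{-\beta/2}=\big\langle(z-e^\dagger He)^{-\beta N/2}\big\rangle_e. \tag{7}
$$

For real $z>\|H\|$ this is a Gaussian integral in polar coordinates, and it extends analytically to each half-plane. Hence $1/P(z)$ is a $k$-block average for nonreal $z$. The next lemma deals with numerators. Let $\Delta(w)=\prod_{a<b}(w_a-w_b)$.

**Lemma 1.** *If $n_a\ge N+k(p-1)-s$ for every $a$, then the coefficient of $w_1^{n_1}\cdots w_p^{n_p}$ in $\Delta(w)^{2k}\prod_aP(w_a)$ is an $s$-block average.*

*Proof.* Let $J_\nu$ and $\tilde J_\nu$ be the monic Jack polynomials with parameters $k$ and $1/k$, in the convention of [14], and let $\nu'$ be the conjugate partition. We need three classical facts.

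First, the dual Cauchy identity [14, Chap. VI] reads

$$
\prod_{i,a}(1+\lambda_iv_a)=\sum_\nu J_\nu(\lambda)\tilde J_{\nu'}(v). \tag{8}
$$

Second, the $\tilde J_\nu(v_1,\dots,v_p)$ are triangular in the monomial basis for the dominance order. Multiplication by $v_1\cdots v_p$ adds one to each of the $p$ parts. They are orthogonal on the unit torus with the weight $W(v)=\prod_{a\ne b}(1-v_a/v_b)^k$ [14, Chap. VI].

Third, $J_\nu(\lambda)$ is a constant multiple of the average, over conjugations of $H$, of $\prod_lD_l^{\nu_l-\nu_{l+1}}$, where $D_l$ is the leading principal minor of order $l$ [15, Chap. XI]. It is therefore a $\nu_1'$-block average.

Since $k$ is an integer, $W$ is a Laurent polynomial. For $\eta\in\mathbb Z^p$, the coefficient of $v^\eta$ in $W\tilde J_{\nu'}$ is proportional to the scalar product of $\tilde J_{\nu'}$ with the symmetrization of $v^\eta$. Multiply both by a large power of $v_1\cdots v_p$. Triangularity and orthogonality then show that this scalar product vanishes unless $\nu_1'\le\max_a\eta_a$. So the coefficient of $v^\eta$ in $W$ times (8) is an $s$-block average whenever $\max_a\eta_a\le s$.

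Finally put $v_a=-1/w_a$. Then $W=\pm\Delta(w)^{2k}\prod_aw_a^{-k(p-1)}$, and (8) equals $\prod_aw_a^{-N}P(w_a)$. The exponents are related by $\eta_a=N+k(p-1)-n_a$. ∎

## III. LEVEL DENSITY

We first show that the block fixes the global density, and the size of $P$ to exponential order.

**Lemma 2.** *In the setting of Theorem 3, $\mu_H\to\rho$ in probability. For a fixed positive integer $q$, uniformly in $z\in\mathcal D_A$ and $|w|\le A$, both ensembles satisfy*

$$
\langle|P(z)|^{-2q}\rangle\le e^{-2qNU(z)+o(N)},\qquad \langle|P(w)|^{2q}\rangle\le e^{2qNU(w)+o(N)}. \tag{9}
$$

*Proof.* Consider first $H'$. Let $z=x+iy$, $s=N^{-\delta/2}$ and $z'=x+i\max(|y|,s)$. The function $t\mapsto\log|z'-t|$ has Lipschitz constant at most $1/s$, and

$$0\le\log\frac{|z'-t|}{|z-t|}\le C\log N\,\frac{s^2}{s^2+(t-x)^2}.$$

The last fraction also has Lipschitz constant at most $1/s$, and its integral against $\rho$ is $O(s)$. Moreover $U(z')\ge U(z)$. Thus $W_1(\mu_{H'},\rho)\le s^2$ implies

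$$N^{-1}\log|P(z)|\ge U(z)-Cs\log N.$$

On the complementary event, use $|P(z)|\ge N^{-AN}$ and (4). This proves the first bound for $H'$. By (7), $|P(z)|^{-2q}$ is a $2kq$-block average, so the bound holds for $H$ too.

Next, $\|H\|\le2\max_e|e^\dagger He|$, where $e$ runs over a net of at most $9^{\beta N}$ unit vectors. Each $e^\dagger He$ is distributed as $H'_{11}$. Hence $H$ inherits the norm bound in (4). Given $B$, choose $M$ so that $[-M,M]$ contains the support of $\rho$ and $\mathrm{Prob}(\|H\|>M)\le e^{-BN}$.

Every probability measure $m\ne\rho$ on $[-M,M]$ satisfies $U_m(z)<U(z)$ at some nonreal $z$. Otherwise $U_m-U$ would be nonnegative and harmonic near infinity, with value zero at infinity. It would then vanish near infinity, and $m$ and $\rho$ would have equal moments.

Let $\mathcal O$ be a weakly open neighborhood of $\rho$. By compactness, there are finitely many nonreal points $z_l$ and a $c>0$ such that every $m\notin\mathcal O$ on $[-M,M]$ has $U_m(z_l)<U(z_l)-c$ for some $l$. Markov's inequality and the first bound in (9), with a large exponent, give

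$$\mathrm{Prob}(\|H\|>M\ \text{ or }\ \mu_H\notin\mathcal O)\le2e^{-BN}$$

for large $N$. In particular $\mu_H\to\rho$ in probability.

Given $\varepsilon>0$, we may choose $\mathcal O$ so that $U_m\le U+\varepsilon$ on $|w|\le A$ for all its members supported in $[-M,M]$. Indeed, $U_m(w)$ increases with $|\mathrm{Im}\,w|$, it converges locally uniformly off the real axis as $m\to\rho$, and $U$ is continuous.

The exceptional event contributes at most $\sqrt2\,e^{-BN/2}\langle(A+\|H\|)^{4qN}\rangle^{1/2}$ to the second mean in (9). Taking $B$ large and $\varepsilon$ small completes the proof. The argument includes the case $H=H'$. ∎

## IV. LEVEL CORRELATIONS

### A. Proof of Theorem 3

Fix $z_1,\dots,z_p\in\mathcal D_A$ and consider the polynomials

$$
\mathcal M(w)=\Big\langle\prod_a\frac{P(w_a)}{P(z_a)}\Big\rangle_H-\Big\langle\prod_a\frac{P(w_a)}{P(z_a)}\Big\rangle_{H'},\qquad \mathcal N(w)=\Delta(w)^{2k}\mathcal M(w).
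$$

The difference in (5) equals $\partial_{w_1}\cdots\partial_{w_p}\mathcal M$ at $w=z$. Hölder's inequality and (9) give, for bounded $w$,

$$
|\mathcal N(w)|\le\exp\Big(N\sum_a[U(w_a)-U(z_a)]+o(N)\Big). \tag{10}
$$

Put $j=N-r+2kp$. Apply Lemma 1 with $s=r-kp$, and apply (7) to the denominators. It follows that *every monomial of $\mathcal N$ has degree less than $j$ in at least one variable*.

Choose $x_1,\dots,x_j\in S$ maximizing $\prod_{l<m}|x_l-x_m|\prod_le^{-NU(x_l)}$, and let $L_l$ be the corresponding Lagrange polynomials. Maximality gives

$$|L_l(x)|\le e^{N[U(x)-U(x_l)]}\qquad(x\in S).$$

The function $\log|L_l|-jU_*/(1-\alpha)$ is subharmonic off $S$ and tends to $-\infty$ at infinity. Its maximum is therefore attained on $S$. Since $U_*=U$ there and $j/(1-\alpha)=N+o(N)$, we obtain for bounded $w$

$$
|L_l(w)|\le e^{N[U(w)-\phi(w)-U(x_l)]+o(N)}. \tag{11}
$$

Let $\Pi_a$ denote interpolation at these nodes in the variable $w_a$. The property of the monomials gives $\prod_a(1-\Pi_a)\mathcal N=0$. Thus $\mathcal N$ is a signed sum of the polynomials $\prod_{a\in T}\Pi_a\,\mathcal N$ over nonempty sets $T$. By (10) and (11), each of these obeys (10) with the additional factor $\prod_{a\in T}e^{-N\phi(w_a)}$. Since $\phi\ge0$, and $U$ and $\phi$ are continuous,

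$$
|\mathcal N(w)|\le e^{-N\min_a\phi(z_a)+o(N)}\qquad\text{when all }|w_a-z_a|\le C/N, \tag{12}
$$

for any fixed $C$.

Now divide by the linear factors of $\Delta^{2k}$, one at a time. The maximum principle on $|w_a-w_b|=1/N$ shows that each division costs a factor $N$ and shrinks the polydisc by at most $2/N$. So $\mathcal M$ also satisfies (12). Cauchy's estimate gives (5). ∎

### B. The outer spectrum

We prove Theorem 1(a). In both parts of that theorem we may assume $\alpha<1$, since the case $\alpha=1$ follows by using slightly smaller blocks.

Let $F_a^\eta$ be the convolution of $F_a$ with the Poisson kernel of width $\eta=N^{-A'}$. Then $\|F_a-F_a^\eta\|_\infty\le CN^A\sqrt\eta$. For large $A'$, replacing $F_a$ by $F_a^\eta$ changes each product in (2) by $O(N^{-B})$, deterministically. Moreover,

$$\mathrm{Tr}\,F_a^\eta(H)=-\frac1\pi\int F_a(x)\,\mathrm{Im}\,\mathrm{Tr}\,(x+i\eta-H)^{-1}dx.$$

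By (6), $\phi(x\pm i\eta)\ge c>0$ on the supports. Theorem 3 now gives (2).

For $E_c<|E|<2$, take $F_a(x)=f_a(N\rho(E)(x-E))$ with $f_a$ Lipschitz and compactly supported. Convergence in law follows from (G1) and the method of moments. ∎

### C. The inner spectrum

We prove Theorem 1(b). Set

$$F_a(z)=f_a\big(N\rho(E)(z-E)\big)e^{-N(z-E)^2}.$$

Write $\mathrm{Tr}\,F_a(H)$ as a Cauchy integral over the lines $z=x\pm i\eta$, where $\eta$ is now small and fixed. On these lines the resolvent trace is at most $N/\eta$ in modulus, and

$$|F_a(z)|\le C\exp N\big[2\pi t_a\rho(E)\eta+\eta^2-(x-E)^2\big].$$

The part of the $p$-fold integral where some $|x_a-E|>\eta^{1/3}$ is therefore exponentially small for each ensemble.

On the remaining part we use (5). For $y>0$, $\partial_y\phi(x+iy)$ is $\pi$ times the Poisson integral of the continuous function $\rho-\rho_*$. Since $\phi(x)\geq0$, this gives

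$$\phi(x\pm i\eta)\ge\pi(\rho-\rho_*)(E)\,\eta-o(\eta)=2\pi t_c(E)\rho(E)\eta-o(\eta)$$

for $|x-E|\le\eta^{1/3}$. As $\sum_at_a<t_c(E)$, the means of $\prod_a\mathrm{Tr}\,F_a$ for $H$ and $G$ differ by $O(e^{-cN})$ once $\eta$ is small.

It remains to remove the Gaussian damping. We have

$$|\mathcal X_E(f_a)-\mathrm{Tr}\,F_a(H)|\le C\int\min\Big(1,\frac1{N(x-E)^2}\Big)d\mu_H(x).$$

This is bounded and tends to zero in probability by Lemma 2. Hence it tends to zero in every $L^q$.

The statistics $\mathrm{Tr}\,F_a(H)$ are bounded in every $L^q$. To see this, take $0<t<t_c(E)/q$ and

$$f_0(u)=\frac{\sin^2\pi tu}{u^2}+\frac{\cos^2\pi tu}{(u-1/(2t))^2}.$$

This function lies in $\mathcal B_t$ and is at least $c/(1+u^2)$, so $|\mathrm{Tr}\,F_a|\le C\,\mathrm{Tr}\,F_0$. The $q$th moment of $\mathrm{Tr}\,F_0$ is bounded by the comparison just proved and (G2). Hölder's inequality finishes the proof. ∎

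This excludes the usual mixed statistics. Let $f\neq0$ be a real Schwartz function with compactly supported Fourier transform. For large $L$, the variance of $\mathcal X_E(f(\cdot/L))$ tends to its sine-process value, which stays bounded as $L\to\infty$. The bound passes to every subsequential limit of $\mathcal X_E$ by Fatou's lemma, the tails of $f$ being controlled by $f_0$. An independent Poisson component would contribute a variance proportional to $L$. Thus, for $\alpha>0$, neither Poisson statistics nor the Berry–Robnik superposition [23] can occur at any bulk energy.

### D. Non-extensive ensembles

Let $H'=\sigma G$, where $\sigma>0$ is any random variable independent of $G$. This includes the sub-extensive ensembles of [2]. To measure the scale of a sample, compress it to an independent, uniformly random subspace of dimension $m=\lfloor N^{0.9}\rfloor$. If $X$ is the compression, put $s=(N\,\mathrm{Tr}X^2)^{1/2}/m$.

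**Corollary.** *Let $H$ be invariant, with an $r\times r$ block distributed as that of $\sigma G$, and let $0<\alpha<1$. Fix $0<s_1<s_2$. Let the $F_a$ be as in Theorem 1(a), with $E_c$ replaced by $s_2E_c$. Then the means of $1_{\{s_1\le s\le s_2\}}\prod_a\mathrm{Tr}\,F_a$ for $H$ and $\sigma G$ differ by $O(N^{-B})$ for every $B$.*

*Proof.* Divide $[s_1,s_2]$ into $O(N^{0.1})$ windows of length at most $N^{-0.1}$. Each window has the same probability for both ensembles. Those of probability below $e^{-N}$ are negligible.

Conditioning on any other window gives two invariant ensembles whose blocks of size $r-m$ have the same law. Divide both by an endpoint of the window. The reference matrix becomes $(1+O(N^{-0.1}))\,G/s(G)$, under a change of measure with density at most $e^N$.

The variable $s(G)^2$ is a multiple of a $\chi^2$ variable with order $N^{1.8}$ degrees of freedom, and its mean is $1+O(1/m)$. Together with (G3), this gives (4) along any sequence of windows. Apply Theorem 3 as in Sec. IV B, and sum over the windows. ∎

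## V. SHARPNESS FOR SYSTEMS WITHOUT TIME-REVERSAL SYMMETRY

We now prove Theorem 2. Put $\varrho=\rho(E)$, and write $u=N\varrho(y-E)$ for the unfolded coordinate of $y$. Let

$$\omega(y)=e^{-N(y^2-E^2)/4},\qquad \theta=\frac{\rho_*(E)}{2\varrho}=\frac12-t_c(E)>0.$$

### A. Moving one level

Let $\mathcal C(\lambda)$ be the law of the $r\times r$ block of an invariant matrix with distinct eigenvalues $\lambda$. Let $\lambda^{i\to x}$ be the spectrum with $\lambda_i$ replaced by $x$, and put

$$\ell_i(x)=\prod_{l\ne i}\frac{x-\lambda_l}{\lambda_i-\lambda_l}.$$

For every polynomial $\kappa$ of degree less than $N-r$,

$$
\sum_i\kappa(\lambda_i)\ell_i(x)\big[\mathcal C(\lambda^{i\to x})-\mathcal C(\lambda)\big]=0. \tag{13}
$$

To prove this, let $\Gamma$ be a standard complex Gaussian $N\times r$ matrix, $Y_0=\Gamma^\dagger\Gamma$ and $Y_1=\Gamma^\dagger\mathrm{diag}(\lambda)\Gamma$. Then $Y_0^{-1/2}Y_1Y_0^{-1/2}$ has law $\mathcal C(\lambda)$. The characteristic function of $(Y_0,Y_1)$ at $(\Theta_0,\Theta_1)$ is $\prod_iD(\lambda_i)^{-1}$, where

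$$D(y)=\det(1-i\Theta_0-iy\Theta_1)$$

has degree at most $r$. Moving $\lambda_i$ to $x$ multiplies it by $D(\lambda_i)/D(x)$. Lagrange interpolation at $N$ nodes is exact for both $\kappa D$ and $\kappa$, which gives (13).

We need $\kappa\omega$ to be concentrated within a few spacings of $E$. This is where the condition $|E|<E_c$ enters. Call a real function

$$g(u)=\int\hat g(t)e^{2\pi itu}dt$$

*admissible* if $\hat g$ has compact support in $(-\theta,\theta)$ and $|g(u)|\le Ce^{-c|u|^{3/4}}$. By Ingham's construction [24], such functions exist with $\hat g$ even, nonnegative and concentrated near any prescribed pair $\pm t_0$ in that interval.

For $\zeta=E/2+2\pi i\varrho t$ we have

$$e^{N\zeta(y-E)}\omega(y)=e^{2\pi itu}e^{-N(y-E)^2/4}.$$

By the generating function of the Hermite polynomials, the squared moduli of the Hermite coefficients of this function are proportional to a Poisson distribution of mean $N|\zeta|^2$. On the support of $\hat g$,

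$$|\zeta|^2<E^2/4+\pi^2\rho_*(E)^2=1-\alpha.$$

The coefficients of index at least $N-r$ therefore have exponentially small sum. The normalized Hermite functions are uniformly $O(N^{1/4})$. Truncating and integrating against $\hat g$, we obtain a real polynomial $\kappa$ of degree less than $N-r$ with

$$
\tilde\kappa(y):=\kappa(y)\omega(y)=g(u)e^{-N(y-E)^2/4}+O(e^{-cN}), \tag{14}
$$

uniformly on $\mathbb R$.

### B. Positivity

Let $\lambda$ be a GUE spectrum. Independently, let $x$ be uniform in an interval $I$ whose unfolded image is a fixed interval of length one. Put

$$
b_i=\ell_i(x)\frac{\omega(x)}{\omega(\lambda_i)},\qquad \mathcal Q\Phi=\sum_i\tilde\kappa(\lambda_i)\,b_i\big[\Phi(\lambda^{i\to x})-\Phi(\lambda)\big]. \tag{15}
$$

Moving $\lambda_i$ to $x$ multiplies the GUE eigenvalue density by $b_i^2$. Let $\Omega_M$ be the event that all levels lie in $[-3,3]$, at most $M$ of them lie in $I$, and

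$$|b_i|^{-1}\le Me^{|u_i|^{2/3}}\qquad\text{for every }i.$$

**Lemma 3.** $\displaystyle\lim_{M\to\infty}\limsup_{N\to\infty}\mathrm{Prob}(\Omega_M^c)=0$.

*Proof.* Only the last condition needs an argument. Fix $x$ and define

$$\varphi_y(t)=\log\frac{|y+i/N-t|}{|x+i/N-t|},\qquad Z_i=\log\frac{\omega(\lambda_i)}{\omega(x)}+\sum_{l\ne i}\varphi_{\lambda_i}(\lambda_l).$$

Then $|b_i|^{-1}\le e^{Z_i}|P(x+i/N)/P(x)|$. The logarithm of the last ratio is nonnegative and has bounded mean, because $K(t,t)\le CN$. It remains to bound the $Z_i$.

Let $R=2+N|y-x|$. We have $\|\varphi_y\|_\infty\le\log R$. The function $\varphi_y$ has at most three intervals of monotonicity, so its total variation is $O(\log R)$. It is a Poisson smoothing of $\log|(y-t)/(x-t)|$, so $N\int\varphi_y^2\le CR$.

The semicircle potential satisfies $U(y)\le y^2/4-1/2$, with equality on $[-2,2]$. It also satisfies $0\le U(y+i/N)-U(y)\le C/N$. Hence (G4) gives

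$$
\log\frac{\omega(y)}{\omega(x)}+\int\varphi_y(t)K(t,t)\,dt\le C\log R. \tag{16}
$$

Condition on $\lambda_i=y$. The other levels are determinantal, with a projection kernel $K^y$ obtained from $K$ by removing a projection of rank one. For bounded $v>-1$,

$$\Big\langle\prod_{l\neq i}(1+v(\lambda_l))\Big\rangle=\det(1+K^yvK^y)\le\exp\Big(\int v(t)K(t,t)\,dt+\|v\|_\infty\Big).$$

Take $v=e^{\varphi_y/\sqrt R}-1$, which is bounded and at most $\varphi_y/\sqrt R+\varphi_y^2/R$. By (16), the conditional mean of $e^{Z_i/\sqrt R}$ is bounded by a constant. The expected number of indices with $Z_i>L+|u_i|^{2/3}$ is therefore at most

$$C\int\exp\Big(-c\,\frac{L+|u|^{2/3}}{\sqrt{1+|u|}}\Big)du.$$

This tends to zero as $L\to\infty$. ∎

Given the observable $\Phi$, put $\psi=1_{\Omega_M}\operatorname{sgn}\mathcal Q\Phi$. Define a signed measure $\tau$ on spectra by

$$\int\Psi\,d\tau=\langle\psi\,\mathcal Q\Psi\rangle.$$

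It has total mass zero, and $\int\mathcal C(\lambda)\,d\tau=0$ by (13).

The density of $\tau$ relative to the GUE is bounded uniformly in $N$. The subtracted terms in (15) contribute at most $\|\tilde\kappa\|_\infty$, because $\sum_i\tilde\kappa(\lambda_i)b_i=\tilde\kappa(x)$. In each of the other terms, exchange the integration variables $x$ and $\lambda_i$. The change in the GUE density turns $b_i$ into $b_i^{-1}$. The resulting spectrum has at most $M+1$ levels in $I$, so at most $M+1$ indices contribute. The total is at most

$$(M+1)M\,N\varrho\int_{-3}^3|\tilde\kappa(y)|e^{|u|^{2/3}}dy,$$

which is bounded by (14).

For a small $\epsilon>0$ independent of $N$, add $\epsilon\tau$ to the GUE eigenvalue law, and choose independent Haar eigenvectors. This ensemble has a Gaussian $r$-block and relative density between $1/2$ and $3/2$. It satisfies

$$
\langle\Phi\rangle-\langle\Phi\rangle_{\rm GUE}=\epsilon\,\big\langle1_{\Omega_M}|\mathcal Q\Phi|\big\rangle_{\rm GUE}. \tag{17}
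$$

We must show that the last mean stays away from zero.

### C. Local statistics

Let $\Phi$ depend on the unfolded levels in a bounded interval $J$. Choose $I$ so that its unfolded image is disjoint from $J$.

By (G1), the GUE configuration in $J$ converges in total variation to that of the sine process. For each $n$, the density for the sine process to have exactly $n$ points in $J$, at given positions, is positive almost everywhere. If deleting a single point almost never changed $\Phi$, induction on $n$ would make $\Phi$ almost surely constant.

Hence there are $n\ge1$ and $c>0$ such that, for large $N$, the following event has probability at least $c$: the interval $J$ contains exactly $n$ points, they are at least $c$ apart, and deleting one of them changes $\Phi$ by at least $c$. Choose $M$ so that $\mathrm{Prob}(\Omega_M^c)<c/2$ for large $N$.

Take an admissible $g$ with $g\ge1$ on $J$. The functions $u^mg(u)$, for $0\le m<n$, are also admissible. Let $\mathcal Q_m$ be the corresponding operators, and let $d_i$ be the change of $\Phi$ when $u_i$ is deleted. Then

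$$\mathcal Q_m\Phi=\sum_{u_i\in J}\big(u_i^mg(u_i)+o(1)\big)\,b_id_i.$$

On the event above, the coefficient matrix is a small perturbation of a weighted Vandermonde matrix with bounded inverse. On $\Omega_M$ these $|b_i|$ are bounded below. Thus $\max_m|\mathcal Q_m\Phi|$ exceeds a positive constant on a subset of $\Omega_M$ of probability at least $c/2$. Choosing the best $m$ for each $N$ in (17) proves (3).

### D. The bandwidth

Let $t>t_c(E)$, so that $t+\theta>1/2$. Choose an admissible $g$ and a smooth $\hat f$ supported in $[-t,t]$, with $\hat f$ and $\hat g$ even and nonnegative. We can arrange that $\hat f*\hat g$ is not supported in $[-1/2,1/2]$.

For $\Phi=\mathcal X_E(f)$ and $h(y)=f(u)\tilde\kappa(y)$,

$$\mathcal Q\Phi=h(x)-\sum_ib_ih(\lambda_i).$$

This is the error at $x$ when $h$ is interpolated at $\lambda$ by the first $N$ Hermite functions. It is therefore a ratio of two determinants. The denominator is formed from these functions at $\lambda$. The numerator is bordered by $h$ and by the point $x$, and in it we may replace $h$ by $h^\perp=h-Kh$. The GUE density is the square of the denominator divided by $N!$. Orthogonality then gives the Ermakov–Zolotukhin identities [18], at fixed $x$:

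$$\langle\mathcal Q\Phi\rangle=h^\perp(x),\qquad \langle(\mathcal Q\Phi)^2\rangle=h^\perp(x)^2+K(x,x)\|h^\perp\|_2^2.$$

The second moment is bounded, because $h$ is bounded and $\|h\|_2^2=O(1/N)$.

In the unfolded coordinate, $h\to fg$ locally uniformly and in $L^2$. By (G1), $h^\perp$ converges locally uniformly to the part of $fg$ with frequencies outside $[-1/2,1/2]$. This part is nonzero, and we choose $I$ so that it does not vanish identically there. Then $\langle|\mathcal Q\Phi|\rangle\ge c>0$ for large $N$.

The complement of $\Omega_M$ contributes at most $C\,\mathrm{Prob}(\Omega_M^c)^{1/2}$ to this mean. Lemma 3 and (17) complete the proof of Theorem 2. ∎

## VI. CONCLUSION

In the orthogonal and unitary classes, basis invariance and an exactly Gaussian block of relative size $\alpha$ force the Gaussian level correlations for $|E|>2\sqrt{1-\alpha}$. This region contains a fraction

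$$\frac2\pi\Big(\arcsin\sqrt\alpha-\sqrt{\alpha(1-\alpha)}\Big)$$

of the levels, which rises from zero to one with $\alpha$. In the rest of the bulk, the correlations are fixed below the total bandwidth $t_c(E)$. An invariant model with Poisson or Berry–Robnik statistics therefore cannot have an exactly Gaussian block of macroscopic size.

Sharpness has been proved only for the unitary class, and only at a prescribed energy. We have not decided whether spacing histograms averaged over a macroscopic part of $(-E_c,E_c)$ can be changed. Also open are sharpness for $\beta=1$, universality at $|E|=E_c$, and the symplectic class, where the weight in Lemma 1 is no longer a Laurent polynomial.
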